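# When Is the Maximum Entropy Correlated Equilibrium a Nash Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the maximum entropy correlated equilibrium (Maxent CE) of a finite game is a Nash equilibrium. For almost every graphical or polymatrix game, we show that this happens only if no correlated equilibrium with the same marginals pays a randomizing player more. The condition forces index +1. Indeed, in every polymatrix game, and so in every two-player game, each regular Nash equilibrium of index −1 is Pareto dominated by a correlated equilibrium with the same marginals. We also determine which supports a Nash Maxent CE can have on a non-null set of games. In graphical games, the randomizing players must form isolated pairs. In polymatrix games on the complete graph, the support sizes must grow geometrically, so that with $m\ge2$ actions each, at most $2+\log_2(m-1)$ players randomize.

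## 1 INTRODUCTION

A prediction of how a group of agents will behave has to say whether their choices are independent. A Nash equilibrium (NE) assumes that they are. A correlated equilibrium (CE) [Aumann, 1974] drops the assumption, and usually leaves a whole polytope of predictions.

Ortiz, Schapire and Kakade [2007] proposed choosing the CE of largest entropy. They derived its exponential form and gave algorithms that converge to it. They also remarked that in many small classical games it turns out to be an NE. There is a reason to expect this. Among distributions with given marginals the product has the most entropy, so the Maxent CE correlates the players only when their incentives require it.

Yet the coincidence already fails in Battle of the Sexes, one of their examples, if we use the usual payoffs: $(2,1)$ and $(1,2)$ on the diagonal and zero elsewhere. The mixed NE has entropy about 1.27, while the CE $\frac17\begin{pmatrix}2&2\\1&2\end{pmatrix}$ has entropy about 1.35.

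In this paper, we ask when maximizing entropy does produce independent play. Although entropy takes no account of welfare, the answer is a welfare condition. Generically, the Maxent CE is an NE only when the randomizing players have nothing to gain from correlating the mixed strategies they already use. We show that this condition fixes the index of the equilibrium and sharply limits who can randomize. We also show that the Maxent CE can robustly choose a completely mixed NE over a strict one, but only when some player mixes over at least three actions.

## 2 PRELIMINARIES

Each player $i=1,\dots,n$ has a finite action set $A_i$ and a payoff function $M_i$. A distribution $P$ on joint actions is a CE if all the *slacks*
$$\sigma_i^P(a_i,a_i')=\sum_{a_{-i}}P(a_i,a_{-i})\,[M_i(a_i,a_{-i})-M_i(a_i',a_{-i})]$$
are nonnegative. The Maxent CE is the unique CE maximizing $H(P)=-\sum_aP(a)\ln P(a)$. An NE is a CE that is a product distribution, and we identify it with its marginals $p=(p_i)$.

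Fix the action sets and an undirected graph $\Gamma$ on the players, and write $i\sim j$ for adjacency. We consider two classes of games.

- In a *graphical game* [Kearns et al., 2001], $M_i$ is any function of the actions of $i$ and its neighbors. The complete graph gives all normal-form games.
- In a *polymatrix game*, $M_i(a)=b_i(a_i)+\sum_{j\sim i}M_{ij}(a_i,a_j)$. This includes all two-player games.

Each class is a finite-dimensional vector space. "Open," "null" and "almost every" refer to that space. A *bonus* is a function of $a_i$ alone that is added to $M_i$.

Given supports $S_i\subseteq A_i$, let $S=\prod_iS_i$ and $d_i=|S_i|-1$. The *randomizing players* are $R=\{i:d_i\ge1\}$. Let $T_i\subset\mathbb R^{S_i}$ be the space of vectors whose entries sum to zero, and let $T=\bigoplus_{i\in R}T_i$, with the standard inner product.

Let $x=(x_i)$, where each $x_i\in\mathbb R^{S_i}$ sums to one. We write $u_i(x)\in\mathbb R^{S_i}$ for the expected payoffs of the actions in $S_i$ against $x_{-i}$, extended multi-affinely. Let $g_i(x)$ be the orthogonal projection of $u_i(x)$ onto $T_i$, and let $g=(g_i)_{i\in R}$.

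An NE $p$ with support $S$ satisfies $g(p)=0$. Put $h(z)=g(p+z)$ for $z\in T$, and let $J$ be the derivative of $h$ at $0$. It belongs to the space $\mathcal E$ of block matrices with $J_{ij}=0$ unless $i\sim j$.

The NE is *regular* if $J$ is invertible and no action outside the supports is a best response [Harsanyi, 1973]. Its *index* is the sign of $\det(-J)$, and is $+1$ if $R$ is empty. When all NE are regular, their indices sum to $+1$ [Ritzberger, 1994].

We call $p$ *pairwise* if $u_i$ is affine in $x$ for all $i\in R$. In that case $h(z)=Jz$. Every NE of a polymatrix game is pairwise. So is any NE of a graphical game at which each randomizing player has just one randomizing neighbor.

## 3 NASH MAXENT CE AND THEIR PROPERTIES

This section states the results. The proofs are in Section 4.

### 3.1 THE VALUE OF CORRELATION

Suppose that a mediator may correlate the players but may not change how often anyone plays each action. We call an NE $p$ *neutral* if no CE with marginals $p$ gives a randomizing player a higher payoff than $p$ does.

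**Theorem 1 (Neutrality).**

*(a) In almost every graphical game, and in almost every polymatrix game, if the Maxent CE is an NE, then it is regular, pairwise and neutral.*

*(b) Conversely, suppose that a game has a regular, pairwise, neutral NE. Then for a nonempty open set of bonuses, the Maxent CE of the modified game is an NE with the same support.*

Bonuses do not change the matrix $J$ of a pairwise equilibrium, and we will see that neutrality depends only on $J$. The theorem therefore identifies the interactions that are compatible with a Nash Maxent CE.

### 3.2 INDEX

The next result needs no genericity assumption beyond regularity.

**Theorem 2 (Improving Equilibria of Index −1).** *Let $p$ be a regular NE of index $-1$.*

*(a) If the game is polymatrix, some CE with marginals $p$ gives every player at least as much as $p$, and some player strictly more.*

*(b) In any finite game, if exactly two players randomize at $p$, some CE with marginals $p$ gives both of them strictly more.*

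**Corollary 1 (Index of a Nash Maxent CE).** *In almost every graphical game, and in almost every polymatrix game, a Maxent CE that is an NE has index $+1$.*

Thus, if a polymatrix game has $N$ equilibria, all regular, at least $(N-1)/2$ of them can be Pareto improved by correlation alone. The mixed equilibrium of Chicken is the smallest instance.

The closest work is that of Rudov, Sandomirskiy and Yariv [2026]. Extending the two-player results of Cripps [1995] and Evangelista and Raghavan [1996], they show that a regular NE is an extreme CE exactly when at most two players randomize. They deduce that in generic normal-form games, welfare can be improved when three or more do.

Extremality does not settle our questions. Entropy is strictly concave, so its maximizer need not be extreme. In two-player games every regular NE is extreme, whether or not it can be Pareto improved. Polymatrix games with three or more players form a null set of normal-form games.

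Moulin and Vial [1978] showed that, in two-player games, the completely mixed equilibria that cannot be improved by *coarse* correlation are those of strategically zero-sum games. Lemma 1 below is an analogue for CE, with matrices in place of their scalar weights. We do not know of an earlier link between improvability and the index.

### 3.3 WHO CAN RANDOMIZE

Say that a support $S$ is *robust* in a class if, on a nonempty open set of games, the Maxent CE is an NE with support $S$. Say that it is *negligible* if this happens only on a null set.

**Theorem 3 (Graphical Games).** *For graphical games on $\Gamma$, a support is robust if every $i\in R$ has exactly one neighbor $j$ in $R$, and $d_j=d_i$. Every other support is negligible.*

For normal-form games this gives the same bound of two randomizing players that Rudov et al. obtain for extreme points. Robustness for a single pair also follows from Viossat [2008], who shows that having a unique CE is an open property.

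Polymatrix games behave differently.

**Theorem 4 (Polymatrix Games).** *Consider polymatrix games on the complete graph. Number the randomizing players so that $d_1\ge\dots\ge d_r\ge1$. The support is robust if*
$$d_k\ge d_{k+1}+\dots+d_r\quad\text{for all }k,\text{ with equality for }k=1.\tag{1}$$
*Otherwise it is negligible, and in almost every game each NE with this support is Pareto dominated by a CE with the same marginals.*

The smallest solution of (1) with $r\ge2$ is $(2^{r-2},\dots,2,1,1)$. With $m\ge2$ actions per player, the largest robust number of randomizing players is therefore
$$\min\{n,\ 2+\lfloor\log_2(m-1)\rfloor\}.$$

By contrast, in zero-sum polymatrix games the marginals of any CE form an NE [Cai et al., 2016]. There the Maxent CE is an NE however many players randomize.

## 4 DERIVING THE RESULTS

### 4.1 MULTIPLIERS AS MARKOV CHAINS

Attach a multiplier $\lambda_i(a_i,a_i')\ge0$ to each ordered pair of distinct actions in $S_i$. Following Hart and Schmeidler [1989] and Myerson [1997], we read the multipliers as transition rates. The *generator* $L_i$ has these rates off the diagonal and has zero row sums. It is *positive* if all its rates are positive.

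Define
$$\Lambda(a)=\sum_{i\in R}\sum_{a_i'\in S_i\setminus\{a_i\}}\lambda_i(a_i,a_i')\,[M_i(a_i',a_{-i})-M_i(a)].$$
For any $P$ supported on $S$,
$$\mathbb E_P\Lambda=-\sum_{i,a_i,a_i'}\lambda_i(a_i,a_i')\,\sigma_i^P(a_i,a_i').\tag{2}$$

The range of $L_i^\top$ lies in $T_i$. Put
$$v_i=L_i^\top p_i,\qquad K_i=-L_i^\top|_{T_i},$$
and let $K$ be block diagonal with blocks $K_i$. The multi-affine extension of $\Lambda$ is $\sum_i\langle L_i^\top x_i,g_i(x)\rangle$, so
$$\Lambda(p+z)=\langle v-Kz,\,h(z)\rangle.\tag{3}$$

We use three facts about generators.

- If $L_i$ has $c_i$ closed communicating classes, their stationary distributions form a basis of $\ker L_i^\top$. Hence $\dim\ker K_i=c_i-1$.
- By Gershgorin's theorem, the eigenvalues of $K_i$ have nonnegative real part. A positive generator has $c_i=1$, and so has $\det K_i>0$.
- The generator $\mathbf 1p_i^\top-I$ is positive, and it has $K_i=I$ and $v_i=0$.

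Call $J\in\mathcal E$ *balanced* if $K^\top J$ is skew-symmetric for some choice of positive generators.

**Lemma 1.** *Let $p$ be a regular pairwise NE.*

*(a) In a CE with marginals $p$, each $i\in R$ gets at least its payoff under $p$. Equality holds exactly when all its slacks within $S_i$ vanish.*

*(b) The equilibrium $p$ is neutral if and only if $J$ is balanced.*

*Proof.* (a) Let $P$ be such a CE and let $a_i'\in S_i$. Since $u_i$ is affine, $\mathbb E_PM_i(a_i',a_{-i})=\mathbb E_pM_i$. Therefore
$$\mathbb E_PM_i-\mathbb E_pM_i=\sum_{a_i\in S_i}\sigma_i^P(a_i,a_i').$$
This holds for every $a_i'\in S_i$, which proves (a).

(b) Suppose that $J$ is balanced. By (3), $\Lambda(p+z)=\langle v,Jz\rangle$ is linear in $z$, so $\mathbb E_P\Lambda=0$ whenever $P$ has marginals $p$. If $P$ is a CE, then (2) forces all its slacks within $S$ to vanish. Now apply (a).

Conversely, suppose that $p$ is neutral. Then it maximizes $\sum_{i\in R}\mathbb E_PM_i$ over the CE on $S$ with marginals $p$. In this linear program the nonnegativity constraints are slack at $p$. By regularity, so are the constraints for deviations from $S_i$ to actions outside it. Duality gives generators and functions $\phi_i$ with
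$$\sum_{i\in R}M_i(a)=\Lambda(a)+\sum_i\phi_i(a_i)\qquad(a\in S).$$

The extension of $M_i$ is $\langle p_i,u_i(p+z)\rangle+\langle z_i,(Jz)_i\rangle$, and its first term is affine. Comparing quadratic parts gives $\langle(K+I)z,Jz\rangle=0$ for all $z$. So $(K+I)^\top J$ is skew-symmetric. The block $K_i+I$ comes from the positive generator $L_i+\mathbf 1p_i^\top-I$. ∎

*Proof of Theorem 2.* Suppose that $J$ is invertible and balanced. Then $K^\top J$ is real, skew-symmetric and invertible, so it has even order and positive determinant. Since $\det K>0$, we get $\det(-J)=\det J>0$.

By Lemma 1(b), a regular pairwise NE of index $-1$ is therefore not neutral. Some CE $P$ with marginals $p$ strictly benefits a randomizing player, and by Lemma 1(a) it hurts none of them. In a polymatrix game the payoffs of the other players depend only on the marginals. This proves (a).

For (b), let $R=\{1,2\}$. Both $J_{12}$ and $J_{21}$ are invertible. Suppose that player 1 does not gain under $P$. Then its slacks within $S_1$ vanish, so the conditional distribution $y$ of $a_2$ given any $a_1\in S_1$ satisfies $J_{12}(y-p_2)=0$. Hence $y=p_2$ and $P=p$, a contradiction. The same argument applies to player 2. ∎

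**Lemma 2.** *Let $p$ be a regular pairwise NE. Suppose that $K^\top J$ is skew-symmetric for positive generators with stationary distributions $p_i$. Then every CE supported on $S$ has marginals $p$. If all CE are supported on $S$, then $p$ is the Maxent CE.*

*Proof.* Here $v=0$, so $\Lambda=0$ on $S$. By (2), every CE $P$ on $S$ has zero slacks within $S$. Summing over recommendations gives $\mathbb E_Pg=0$. As $g$ is affine, the marginals $x$ of $P$ satisfy $J(x-p)=0$, so $x=p$. Finally, the product distribution has the largest entropy among those with its marginals. ∎

*Proof of Theorem 1(b).* By Lemma 1, some positive generators $L_i$ balance $J$. Let $\pi_i$ be their stationary distributions. For $q$ near $\pi$, the generator $L_i-\mathbf 1q_i^\top L_i$ is still positive. It has the same $K_i$, and its stationary distribution is $q_i$.

Bonuses on $S$ add an arbitrary constant to $g$. So a nonempty open set of them turns $g$ into $J(x-q)$ with $q$ near $\pi$. Sufficiently negative bonuses make the actions outside the supports strictly dominated, and no CE uses such actions. Lemma 2 now applies. ∎

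### 4.2 GENERIC GAMES

There are finitely many supports, so we fix $S$. Let $\ell_i$ be the projection of the vector $\ln p_i$ onto $T_i$. The map $p\mapsto\ell$ is a diffeomorphism from the profiles with support $S$ onto $T$.

Suppose that the Maxent CE is a regular NE $p$ with support $S$. The CE constraints are linear and $H$ is differentiable at positive distributions on $S$, so Lagrange multipliers exist. They give the exponential form of Ortiz et al. [2007], restricted to $S$:
$$-\sum_i\ln p_i(a_i)=\Lambda(a)+\text{constant}.$$
By regularity, no deviation outside the supports appears. Using (3),
$$\langle Kz-v,\,h(z)\rangle=\langle z,\ell\rangle.\tag{4}$$
This is a polynomial identity. It also holds for complex $z$, with the pairing extended bilinearly.

We will treat $\ell$ and $h$ as independent parameters. Let $\mathcal F$ be the vector space of maps $g$ arising in the class, and let $\mathcal F_0$ be the corresponding space of maps $h$ with $h(0)=0$. For polymatrix games, $\mathcal F_0=\mathcal E$. For graphical games, $h_i=\sum_Eh_{i,E}$. Here $E$ ranges over the nonempty sets of randomizing neighbors of $i$, and $h_{i,E}$ is an arbitrary multilinear map of $(z_j)_{j\in E}$ into $T_i$.

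**Lemma 3.** *In almost every game, every NE is regular. Moreover, if $Z\subset T\times\mathcal F_0$ is null, then in almost every game no NE with support $S$ has $(\ell,h)\in Z$.*

*Proof.* The map from games to $\mathcal F$ is linear and onto, so preimages of null sets are null. The map $(p,h)\mapsto h(\cdot-p)\in\mathcal F$ is smooth, between spaces of equal dimension. It therefore takes null sets to null sets, which proves the second claim.

Its critical points are those where $J$ is singular. By Sard's theorem, almost every $g$ has invertible $J$ at each of its zeros with support $S$. These zeros are then countable. For $a_i'\notin S_i$, a bonus on $a_i'$ does not change $g$, and only countably many of its values make $a_i'$ tie with $S_i$ at one of the zeros. Fubini's theorem gives the first claim. ∎

The sets $Z$ used below are semialgebraic. Each is null because, for almost every $h$, it confines $\ell$ to finitely many proper subspaces.

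**Lemma 4.** *In almost every graphical game, if the Maxent CE is an NE, then each $i\in R$ has exactly one neighbor $j\in R$, and $d_j=d_i$.*

*Proof.* Suppose first that nonadjacent $j,k\in R$ have a common neighbor in $R$. The part of (4) that is bilinear in $(z_j,z_k)$ reads
$$\sum_{i\in R:\ i\sim j,\ i\sim k}\langle v_i,h_{i,\{j,k\}}(z_j,z_k)\rangle=0.$$
For almost every $h$, this confines $v$ to a proper subspace that depends only on $h$. The linear part of (4) is $\ell=-J^\top v$, so $\ell$ is confined to one too. Lemma 3 excludes this case. Hence $R$ induces a disjoint union of cliques. None is a single vertex, since $J$ is invertible.

Suppose next that one of these cliques has at least three vertices. On it, $g=0$ consists of $d_i$ arbitrary multi-affine equations in $(x_j)_{j\ne i}$ for each $i$. We use the multihomogeneous Bézout theorem (see McKelvey and McLennan [1997] for this count). For almost all coefficients, the number of distinct complex solutions is the coefficient of $\prod_jt_j^{d_j}$ in $\prod_i(\sum_{j\ne i}t_j)^{d_i}$, namely
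$$\sum_y\ \prod_i\frac{d_i!}{\prod_jy_{ij}!}.$$
The sum is over nonnegative integer matrices $y$ with zero diagonal whose $i$th row and column both sum to $d_i$.

Such a matrix exists, because some term in the expansion of $\det J$ is nonzero. If the sum were 1, then $y$ would be unique, hence symmetric, and would have one nonzero entry per row. It would then split the clique into at least two pairs, say $\{1,2\}$ and $\{3,4\}$. Moving one unit from each of $y_{12},y_{34}$ to $y_{14},y_{32}$ contradicts uniqueness.

So in almost every game, $h$ has a complex zero $z'\ne0$; we take $z'$ to vanish off the clique. By (4), $\ell$ is orthogonal to the real and imaginary parts of every zero of $h$. Lemma 3 excludes this case too.

All the cliques are therefore edges. Invertibility of $J$ forces $d_i=d_j$ on each. ∎

For the supports that remain, $\mathcal F_0=\mathcal E$ in both classes. Separating (4) by degree gives
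$$K^\top J=-J^\top K,\qquad \ell=-J^\top v.\tag{5}$$
This does not yet show that $J$ is balanced, since many multipliers may vanish. The next lemma is the main step.

**Lemma 5.** *Suppose that $\mathcal F_0=\mathcal E$. In almost every game, any generators satisfying (5) at an NE with support $S$ have $K$ invertible.*

*Proof.* There are finitely many possibilities for the closed classes of all the $L_j$, so we fix them. Let $s_j$ be the number of states in the closed classes of $L_j$, minus $c_j$. Throughout, neighbors are taken in $R$.

Let $z\in\ker K_i$, viewed as an element of $T$. By (5), $K^\top Jz=0$. This has two consequences.

First, choose stationary distributions $\pi_j$. Then $v=-K(p-\pi)$, and so
$$\langle z,\ell\rangle=-\langle v,Jz\rangle=\langle p-\pi,K^\top Jz\rangle=0.\tag{6}$$

Second, for each $j\sim i$ the vector $w=J_{ji}z$ lies in $\ker K_j^\top$. This means that $L_jw$ is a constant vector. Multiplying by $\pi_j^\top$ shows that the constant is zero. Hence $w$ is constant on each closed class of $L_j$.

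Let $W_i$ consist of the $z\in T_i$ that are supported on the closed classes of $L_i$ and for which each $J_{ji}z$ is constant on each closed class of $L_j$. We have shown that $\ker K_i\subseteq W_i$. The space $W_i$ depends on $J$ and on the closed classes, but not on the rates or on $p$.

The support condition defines a space of dimension $c_i-1+s_i$. The other conditions are $\sum_{j\sim i}s_j$ linear equations, whose coefficients range freely as $J$ varies. So for almost every $J$,
$$\dim W_i=\max\Big\{0,\ c_i-1+s_i-\sum_{j\sim i}s_j\Big\}.$$
Since $\dim\ker K_i=c_i-1$, every $i$ with singular $K_i$ satisfies $s_i\ge\sum_{j\sim i}s_j$.

Now suppose that $K_i$ is singular, and take $0\ne z\in\ker K_i$. As $J$ is invertible, $J_{ki}z\ne0$ for some neighbor $k$. This vector lies in $\ker K_k^\top$, so $K_k$ is singular as well. Therefore
$$s_i\ge\sum_{j\sim i}s_j\ge s_k\ge\sum_{j\sim k}s_j\ge s_i.$$
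Equality holds throughout, which gives $\ker K_i=W_i$. By (6), $\ell_i$ is orthogonal to the nonzero subspace $W_i$, which is determined by $J$. Lemma 3 excludes this. ∎

*Proof of Theorem 1(a) and Corollary 1.* By Lemmas 3–5, we may assume that $p$ is regular and pairwise, that $K$ is invertible, and that $C=K^\top J$ is skew-symmetric. For $\epsilon>0$, the matrix $K+\epsilon I$ comes from positive generators. So the matrices $(K+\epsilon I)^{-\top}C$ are balanced, and they converge to $J$ as $\epsilon\to0$.

The set $\mathcal B\subseteq\mathcal E$ of balanced matrices is semialgebraic. Hence $\overline{\mathcal B}\setminus\mathcal B$ has smaller dimension than $\mathcal B$ [Bochnak et al., 1998, Section 2.8] and is null. By Lemma 3, $J\in\mathcal B$ in almost every game. Lemma 1 gives neutrality, and the first paragraph of the proof of Theorem 2 gives the index. ∎

### 4.3 SUPPORT SIZES

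**Lemma 6.** *Suppose that every NE with support $S$ is pairwise throughout the class. Let $C\in\mathcal E$ be invertible and skew-symmetric. If for every $Y\in\mathcal E$ there is a block diagonal $X$ with $Y-XC$ skew-symmetric, then $S$ is robust.*

*Proof.* Take a profile $p$ with support $S$. Choose a game with $g(x)=C(x-p)$ in which every action outside the supports is strictly dominated. A nearby game has the same dominated actions, and has $g(x)=J(x-q)$ with $(J,q)$ near $(C,p)$.

Consider the map $(X,C')\mapsto XC'$, with $X$ block diagonal and $C'\in\mathcal E$ skew-symmetric. By hypothesis, its derivative at $(I,C)$ is onto $\mathcal E$. So $J=XC'$ with $X$ near $I$.

Put $K=X^{-\top}$, and define $L_i$ by
$$L_i^\top y=-K_i\big(y-(\mathbf 1^\top y)q_i\big).$$
This matrix has zero row sums and is near $\mathbf 1q_i^\top-I$, so it is a positive generator. Its stationary distribution is $q_i$, and $K^\top J=C'$. Lemma 2 applies. ∎

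*Proof of Theorem 4.* The case $R=\emptyset$ is given by dominant strategies, so let $r\ge1$.

Assume (1). Choose a skew-symmetric $C$ for which each block row
$$B_k=(C_{kj})_{j>k}:\ \bigoplus_{j>k}T_j\to T_k$$
is injective. Then $B_1$ is bijective, and so $C$ is invertible. The condition of Lemma 6 asks that
$$X_kC_{kj}+C_{jk}^\top X_j^\top=Y_{kj}+Y_{jk}^\top\qquad(k<j).$$
We solve for $X_r,X_{r-1},\dots,X_1$ in turn. At each step the equations prescribe $X_kB_k$, which is possible because $B_k$ is injective. So $S$ is robust.

For the converse, suppose that the invertible balanced matrices form a non-null subset of $\mathcal E$. We show that (1) holds. The remaining claims then follow from Lemmas 1 and 3 and Theorem 1(a).

Invertibility and $J_{11}=0$ give $d_1\le d_2+\dots+d_r$. Fix $k$, put $D=d_k+\dots+d_r$, and let $J'$ be the principal submatrix on players $k,\dots,r$. For scalars $t=(t_{ij})$, let $t\circ J'$ be the matrix with blocks $t_{ij}J'_{ij}$.

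This scaling commutes with multiplication by block diagonal matrices. Also, $(t\circ C)^\top=-t^\top\circ C$ when $C$ is skew-symmetric. So every balanced $J$ satisfies
$$\det(t\circ J')=(-1)^D\det(t^\top\circ J')\quad\text{for all }t.\tag{7}$$
This polynomial identity holds on a non-null set, and hence for all $J\in\mathcal E$.

Suppose that $d_k<D-d_k$. List orthonormal bases of $T_k,\dots,T_r$ in order, and let $J'$ shift the list cyclically by $d_k$ places. Its diagonal blocks are zero, since no block is longer than $d_k$ and $d_k\le D-d_k$. If $y_{ij}$ counts the ones in block $(i,j)$, then $\det(t\circ J')=\pm\prod t_{ij}^{y_{ij}}$. So (7) says that $y$ is symmetric.

Label the last $D-d_k$ basis vectors by their players, which gives a nondecreasing sequence. Symmetry of $y$ in row and column $k$ says that the first $d_k$ labels agree with the last $d_k$. A nondecreasing sequence of length greater than $d_k$ with this property is constant. Then one player $j$ has $d_j=D-d_k>d_k$, contrary to the ordering. This proves (1). ∎

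*Proof of Theorem 3.* Lemma 4 gives negligibility. For a union of pairs with equal sizes, apply the construction above with $r=2$ to each pair, and use Lemma 6. ∎

## 5 AN EQUILIBRIUM-SELECTION VIEW

In the robust examples built so far, all CE have the same marginals, so there is only one NE to choose. We now ask whether maximum entropy ever chooses among several.

**Proposition 1 (Two Actions).** *In almost every graphical or polymatrix game, if the Maxent CE is an NE $p$ with all $|S_i|\le2$, then every CE has marginals $p$. In particular, $p$ is the only NE.*

*Proof.* Every CE is supported on $S$. Otherwise, mixing a little of it into $p$ would raise the entropy, since $-s\ln s$ has infinite slope at zero.

By Theorem 1(a) and Lemma 1, $J$ is balanced. Each $K_i$ is a positive scalar. The generator $K_i(\mathbf 1p_i^\top-I)$ gives the same $K_i$ and has stationary distribution $p_i$. Apply Lemma 2. ∎

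**Proposition 2 (Three Actions).** *There is a nonempty open set of $3\times3$ games that have a strict pure NE and whose Maxent CE is a completely mixed NE.*

*Proof.* Consider the symmetric game $M_1(a)=B_{a_1a_2}$, $M_2(a)=B_{a_2a_1}$, with
$$B=\begin{pmatrix}0&0&0\\-10&-2&22\\-3&-15&21\end{pmatrix}.$$
The profile $(1,1)$ is a strict NE. The kernel of $B$ is spanned by $q=(\frac12,\frac14,\frac14)$, and the first row is zero. Hence $p=(q,q)$ is a regular NE.

Give both players the generator $L$ with rates $\frac13$ from 1 to 3, $\frac12$ from 2 to 1, and $1$ from 3 to 2. Then
$$LB=\begin{pmatrix}-1&-5&7\\5&1&-11\\-7&13&1\end{pmatrix},\qquad
\Lambda=LB+(LB)^\top=\begin{pmatrix}-2&0&0\\0&2&2\\0&2&2\end{pmatrix}.$$
Thus $-\ln p(a)=H(p)+\frac{\ln2}{2}\Lambda(a)$. By Gibbs' inequality and (2), every CE $P$ satisfies
$$H(P)\le-\mathbb E_P\ln p(a)\le H(p).$$

To obtain an open set, we first make the rates positive. The stationary distribution of $L$ is $\pi=(\frac12,\frac13,\frac16)$. The positive generator $L'=L+\epsilon(\mathbf 1\pi^\top-I)$ has the same range as $L$, namely $\pi^\perp$. So there is a unique $B'$ with zero first row and $L'B'=LB$. It satisfies $B'q=0$ and tends to $B$ as $\epsilon\to0$. For small $\epsilon$, the symmetric game $B'$ has both equilibria and the same $\Lambda$, now from positive rates.

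If the rates are allowed to be arbitrary reals, then $K_1,K_2,v_1,v_2$ are arbitrary. Since $J_{12}$ and $J_{21}$ are invertible, (3) shows that the linear map from rates to $\Lambda$ is onto the functions of mean zero under $p$. Both this map and $p$ vary continuously with the game. So (4) has a solution with positive rates in every nearby game, symmetric or not, and Gibbs' inequality applies again. The strict NE persists too. ∎

## 6 DISCUSSION

**On genericity.** The null sets in Theorem 1(a) and Corollary 1 cannot be removed. In the $2\times2$ game where both players get 1 for matching and 0 otherwise, the uniform distribution is the Maxent CE. It is also an NE of index $-1$. Our results say that almost every perturbation destroys this coincidence.

**Neutrality vs. efficiency.** Index $+1$ does not imply neutrality. In the $3\times3$ matching game, the uniform NE has index $+1$, but the uniform distribution on the diagonal is a better CE with the same marginals.

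Nor does neutrality imply efficiency among all CE. In the game of Proposition 2, pay each player one extra unit whenever the opponent plays action 1. The CE do not change, and both players now prefer the strict NE to the Maxent CE.

**Conclusions.** In generic graphical and polymatrix games, maximum entropy predicts independent play only when correlation at the same marginals is worthless to the randomizing players. This requires their interaction to become zero-sum after each player's payoff differences are transformed by the generator of a Markov chain. The index and the limits on randomization in polymatrix games both follow from that structure. We have listed the robust supports for graphical games on every graph, but for polymatrix games only on the complete graph.
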